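\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{problem}{Problem}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\free{\rightsquigarrow}

\title[SQF in overload]{The ``Shortest Queue First'' policy in overload: rate against burstiness for many Poisson flows with large buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \textit{Shortest Queue First} policy is analysed for an overloaded server with $N$ queues, each having its own buffer of size $B$ and its own compound Poisson input with light-tailed jobs. We determine which flows are served in the stationary regime when first $B$ and then $N$ tend to infinity, for generic loads of order $1/N$ which fill an interval starting at $0$. The served set maximises the ratio of the smallest rate left out to the variance of the traffic let in. This gives an explicit loss exponent for every flow whose rescaled rate is bounded away from $0$. When the maximising rate is unique, service is governed by two thresholds, one on rate and one on burstiness, and slow bursty flows can be starved in favour of faster smooth ones. We also find the loss exponents for two flows, and give a system of four flows with identical job size distributions in which the heaviest is protected while two lighter ones are not.
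\end{abstract}

\maketitle

\section{Introduction}

Consider one server and $N$ parallel queues, each fed by its own flow of jobs and each able to hold an amount $B$ of work. With $U_i$ denoting the workload of queue $\sharp i$, the \textit{Shortest Queue First} (SQF) policy operates as follows:
\begin{itemize}
\item the server works preemptively, at unit rate, on the queue with the smallest non-zero workload, ties being broken uniformly at random;
\item a job of size $\mathcal T$ entering queue $\sharp i$ raises $U_i$ to $\min(U_i+\mathcal T,B)$, and the excess work is lost.
\end{itemize}

SQF was proposed as a way of protecting audio and video flows on a congested link without having to identify them [\textbf{Bon11}]. Flows which are slow or smooth should keep short queues, and so acquire priority. Guillemin and Simonian analysed two queues with infinite buffers and total load $\varrho<1$, solving the symmetric [\textbf{Gui13a}] and asymmetric [\textbf{Gui13b}] exponential cases. From the tail asymptotics, they concluded that SQF favours the queue with the lower traffic intensity. At critical load, Atar and Cohen [\textbf{Ata19}] proved that a Markovian version converges to a Walsh Brownian motion. Carofiglio and Muscariello [\textbf{Car09}] studied congestion in a deterministic fluid model of TCP sources. None of these works treats random input in overload, where the scheduler has to choose whose traffic is lost. This leaves the following

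\begin{problem}
Assume $\varrho>1$ and let $p_j$ be the long-run fraction of the work of flow $j$ which is lost. Determine the behaviour of $p_j$ for large $B$. In particular, which flows does SQF serve, and how does it weigh a low rate against a low burstiness?
\end{problem}

We solve this problem when $B\to\infty$ and then $N\to\infty$. Flow $i$ is compound Poisson with load $a_i/N$. Its job size $\mathcal T_i$ has its own light-tailed distribution, with \emph{burstiness} $v_i=\E\mathcal T_i^2/\E\mathcal T_i$. We assume that no set of flows has load exactly $1$, and that the pairs $(a_i,v_i)$ have a limit distribution whose rates are continuously spread over an interval $[0,\bar a]$. Let $b$ be the rate such that the flows slower than $b$ have total load $1$; strict priority by rate would serve exactly these. For $a\le b$, let $V(a)$ be the least variance per unit time of a set of flows which has load $1$ and contains all flows slower than $a$. For $a_j$ bounded away from $0$, Theorem \ref{main} shows that, in this double limit,
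\begin{equation}
-\frac NB\log p_j=\max_{a\le b}\frac{a}{V(a)}-\max_{a\le\min(a_j,b)}\frac a{V(a)}+o(1).
\label{intro}
\end{equation}
If $a/V(a)$ has a unique maximiser $a^*$, SQF serves the flows slower than $a^*$ and gives the remaining capacity to the \emph{least bursty} of the others. It then acts as a strict priority by rate if and only if $a^*=b$, and this fails in simple examples.

The proof rests on three facts:
\begin{itemize}
\item a full queue is served only when every queue is either empty or full, which yields an embedded Markov chain on sets of flows;
\item each maximal set of flows with load less than $1$ holds this chain for a time exponential in $B$, with an explicit exponent called its depth;
\item with many flows, all sufficiently deep sets are entered at nearly the same exponential frequency, so that the deepest ones prevail.
\end{itemize}
Working with a finite chain whose transitions are exponentially rare follows Freidlin and Wentzell [\textbf{Fre98}], and the last fact recalls Bouchaud's trap model [\textbf{Bou92}]. Proving it is the main step. It lets us avoid a sample path large deviations principle for the discontinuous dynamics of SQF.

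Section \ref{GR} introduces the embedded chain and estimates its transitions. Section \ref{FF} applies these estimates to two and to four flows. The stationary weights for many flows are obtained in Section \ref{MF}, and the loss asymptotics in Section \ref{LA}. Two technical proofs are deferred to the Appendix.

\section{General results}
\label{GR}

In this section $N$ is fixed and $B$ is large. The letters $c$ and $C$ denote positive constants which do not depend on $B$.

\subsection{Main assumptions}

Jobs of flow $i$ arrive as a Poisson process with rate $\lambda_i>0$, with i.i.d.\ sizes distributed as $\mathcal T_i>0$, and the flows are independent. Let $X_i(t)$ be the work brought by flow $i$ in $(0,t]$ and let $\varrho_i=\lambda_i\E\mathcal T_i$. For $A\subset\{1,\dots,N\}$, set
$$
\varrho(A)=\sum_{i\in A}\varrho_i,\quad Y_A(t)=\sum_{i\in A}X_i(t)-t,\quad \kappa_A(s)=\sum_{i\in A}\lambda_i(\E e^{s\mathcal T_i}-1)-s,
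$$
so that $\E e^{sY_A(t)}=e^{t\kappa_A(s)}$. We write $A+j$ and $A-i$ for the addition and removal of one flow, and $[n]=\{1,\dots,n\}$.

A set is \emph{underloaded} if $\delta(A)=1-\varrho(A)$ is positive and \emph{overloaded} if $\omega(A)=\varrho(A)-1$ is positive. It is \emph{maximal} if it is underloaded and $A+j$ is overloaded for all $j\notin A$. We assume that
\begin{itemize}
\item[\textbf{A.1}] $\varrho_i<1<\varrho([N])$ for all $i$, and no set has load exactly $1$;
\item[\textbf{A.2}] for each maximal set $S$, the function $\kappa_S$ has a root $\theta(S)>0$ and is finite in a neighbourhood of it.
\end{itemize}
In particular, every $\mathcal T_i$ has an exponential moment. For overloaded $A$, let $-\ell(A)$ be the negative root of $\kappa_A$; for underloaded $A$, set $\ell(A)=0$. The \emph{depth} of a maximal set is
\begin{equation}
r(S)=\min\Big(\theta(S),\ \min_{j\notin S}\ell(S+j)\Big),
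\label{depth}
\end{equation}
and we set $r(A)=0$ for all other sets.

We use Wald's identities, the renewal-reward theorem and the following standard facts [\textbf{Asm03}]. If $\kappa_A(s)=0$, then $e^{sY_A(t)}$ is a martingale. Under the measure having this density, the flows are again independent and compound Poisson, and $Y_{A'}$ has drift $\kappa'_{A'}(s)$ for each $A'\subset A$.

\subsection{The corner chain}

Let $e_A$ be the state in which the queues of $A$ are empty and all others are full. These states are called \emph{corners}. The empty state $e_{[N]}$ is left at the next arrival. Any other corner $e_A$ is left at once, the server selecting one queue $j\notin A$ uniformly. A \emph{step} runs from one visit to a corner to the next, and includes the arrival which ends it, if there is one.

A full queue is served only if no workload lies in $(0,B)$, that is, only at a corner. Hence \emph{once a step has begun, a queue which is full stays full until the end of that step}.

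The successive corners form a Markov chain on the subsets of $[N]$, with transition matrix $P$. The state $[N]$ is accessible from every state, so that there is a unique stationary distribution $\pi$. Let $\bar m$ be the mean duration of a step under $\pi$.

\begin{lemma}
\label{steps}
\textbf{a)} From any state, the time to the end of the current step has mean at most $CB$ and second moment at most $CB^2$. A step from any corner has mean duration at least $c$.

\textbf{b)} With $\pi_j=\sum_{A\not\ni j}\pi(A)$, we have
$c\,\pi_j/\bar m\le p_j\le CB^3\pi_j+Ce^{-cB^2}$.
\end{lemma}

\begin{proof}
\textbf{a)} During a step, the set $K$ of non-full queues can only decrease. While $K$ is constant and the server is busy, the total workload of $K$ has the increments of $Y_K$ and stays in $[0,NB]$. As $\varrho(K)\ne1$, the increment of $Y_K$ over a time $CB$ exceeds $NB$ in modulus with probability at least $1/2$, in which case $K$ has decreased or the step has ended. Apart from an initial idle period, the remaining time is therefore dominated by $CB$ times a sum of $N$ geometric variables. Conversely, a step cannot end before the earlier of its first arrival and time $B$.

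\textbf{b)} Start from $e_A$ with $j\notin A$ and take $\varepsilon>0$ small. With probability at least $c$, the first arrival belongs to flow $j$, occurs before time $\varepsilon$ and has size larger than $2\varepsilon$. It then loses at least $\varepsilon$, and the lower bound follows from the renewal-reward theorem.

Flow $j$ loses work in a step only if its queue stays or becomes full, that is, only if the step ends at a set not containing $j$. By \textbf{a)}, the mean number of its jobs which lose work in such a step is at most $CB$. Jobs of size at most $B^2$ thus contribute at most $CB^3\pi_j$ to $p_j$. Larger jobs bring work at rate at most $Ce^{-cB^2}$.
\end{proof}

\subsection{Transition probabilities}

\begin{lemma}[proved in Appendix \ref{AppExit}]
\label{exit}
If $S$ is maximal, then
$$
1-P(S,S)\le CBe^{-r(S)B}.
$$
The factor $B$ can be omitted if $\theta(S)\ne\ell(S+j)$ for all $j\notin S$. A step from $e_S$ has mean duration at most $C$.
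\end{lemma}

\begin{lemma}[proved in Appendix \ref{AppMoves}]
\label{moves}
\textbf{a)} For $j\notin A$, $P(A,A+j)\ge ce^{-\ell(A+j)B}$.

\textbf{b)} From an overloaded set $L$, each of the following transitions has probability at least $c$:
\begin{itemize}
\item to some proper subset of $L$;
\item to $L-i$, if this set is underloaded;
\item to $L-i-i'$, if $i\ne i'$ both have loads in $(\omega(L)/2,\omega(L))$.
\end{itemize}

\textbf{c)} If $S$ is maximal, $i\in S$ and
\begin{equation}
\kappa'_{S-i}(\theta(S))<0,
\label{pole}
\end{equation}
then $P(S,S-i)\ge e^{-\theta(S)B-o(B)}$.
\end{lemma}

When $S=\{1,2\}$ consists of two exponential flows and $i=1$, inequality \eqref{pole} is the strict form of condition $(I^+)$ of [\textbf{Gui13b}], under which the workload tail is governed by a pole.

\subsection{Free moves}

Every sequence of buffer sizes tending to infinity has a subsequence along which all the limits
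$$
H(A)=-\lim\frac1B\log\pi(A)\in[0,\infty]
$$
exist. We fix such a subsequence; none of our bounds will depend on it. Clearly $\min H=0$, and Lemma \ref{steps} gives
\begin{equation}
-\lim\frac1B\log p_j=\min_{A\not\ni j}H(A).
\label{lossH}
\end{equation}
Define
$$
F(A)=H(A)+r(A),\qquad F_0=\min_AF(A).
$$
We write $A\free A'$, and call the move from $A$ to $A'$ \emph{free}, if $F(A')\le F(A)$.

\begin{prop}
\label{free}
\textbf{a)} (Admission.) For $j\notin A$,
$$
F(A+j)\le F(A)+\ell(A+j)-r(A).
$$
In particular, $A\free A+j$ whenever $A+j$ is underloaded.

\textbf{b)} (Ejection from an overloaded set.) The moves $L\to L-i$ and $L\to L-i-i'$ of Lemma \ref{moves}.b are free.

\textbf{c)} (Ejection from a maximal set.) If $r(S)=\theta(S)$ and \eqref{pole} holds, then $S\free S-i$.

\textbf{d)} For every $A$, there is a maximal set $S$ with $A\free S$.
\end{prop}

\begin{proof}
For $A\ne A'$, stationarity gives
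\begin{equation}
\pi(A')\big(1-P(A',A')\big)\ge\pi(A)P(A,A').
\label{balance}
\end{equation}
If $P(A,A')\ge e^{-xB-o(B)}$, Lemma \ref{exit} therefore yields $F(A')\le H(A)+x=F(A)+x-r(A)$. Items \textbf{a)}, \textbf{b)} and \textbf{c)} now follow from Lemma \ref{moves}. By the first part of Lemma \ref{moves}.b, used along a further subsequence, every overloaded set moves freely to a proper subset. Repeat this until the set is underloaded, then admit flows until it is maximal. This proves \textbf{d)}.
\end{proof}

\section{Two and four flows}
\label{FF}

\subsection{Two flows}

\begin{theorem}
\label{two}
Let $N=2$ and assume \textbf{A.1}--\textbf{A.2}. Set $\theta_i=\theta(\{i\})$, $\ell=\ell(\{1,2\})$ and $r_i=\min(\theta_i,\ell)$.

\textbf{a)} We have $-B^{-1}\log p_1\to(r_1-r_2)^+$, and symmetrically for $p_2$.

\textbf{b)} If $\ell<\min(\theta_1,\theta_2)$, both $p_1$ and $p_2$ stay bounded away from $0$ as $B\to\infty$.
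\end{theorem}

\begin{proof}
\textbf{a)} The maximal sets are $\{1\}$ and $\{2\}$, and \eqref{pole} holds since $\kappa'_\emptyset=-1$. If $r_1=\theta_1$, then $\{1\}\free\emptyset\free\{2\}$; otherwise $\{1\}\free\{1,2\}\free\{2\}$. By symmetry and Proposition \ref{free}.d, $F(\{1\})=F(\{2\})=F_0$. As $\min H=0$, we get $F_0=\max(r_1,r_2)$, and \eqref{lossH} concludes.

\textbf{b)} By Lemmas \ref{exit} and \ref{moves} and by \eqref{balance},
$$
Ce^{-\ell B}\pi(\{2\})\ge c\,\pi(\{1,2\})\ge c^2e^{-\ell B}\pi(\{1\}),
$$
and symmetrically. The sets $\emptyset$ and $\{1,2\}$ have $H\ge F_0>0$. Thus $\pi(\{1\})$ and $\pi(\{2\})$ are bounded away from $0$, and $\bar m$ is bounded by Lemmas \ref{steps}.a and \ref{exit}. Apply Lemma \ref{steps}.b.
\end{proof}

For exponential jobs with common mean $1/\mu$, we have $\theta(S)=\mu\delta(S)$ and $\ell(L)=\mu\omega(L)$, and \eqref{pole} reads $\varrho(S-i)<\varrho(S)^2$. If $\varrho_1<\varrho_2$, the loss of the lighter flow therefore vanishes exponentially when $\varrho_1+2\varrho_2>2$. When $\varrho_1+2\varrho_2<2$, it stays bounded away from $0$, however large the buffers.

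\subsection{A priority inversion}

\begin{prop}
Consider four flows with exponential jobs of mean $1$ and loads $0.2$, $0.45$, $0.47$ and $0.5$. Then $p_1$ and $p_4$ are at most $e^{-0.03B+o(B)}$, whereas $p_2$ and $p_3$ are at least $1/3-o(1)$.
\end{prop}

\begin{proof}
The maximal sets are the pairs. Omitting braces, their depths are
$$
\begin{array}{|c|c|c|c|c|c|c|}
\hline
S&12&13&14&23&24&34\\
\hline
r(S)&0.12&0.12&0.15&0.08&0.05&0.03\\
\hline
\end{array}
$$
where the first two equal $\ell(123)$ and the last three equal $\theta(S)$. Proposition \ref{free} gives
$$
12\free123\free23\free2\free24\free4\free14,\qquad 13\free123,\qquad34\free4.
$$
Hence $F(14)=F_0$, and $H(A)\ge H(14)+0.03$ for every other set. The bounds on $p_1$ and $p_4$ follow from \eqref{lossH}. Flows $2$ and $3$ are left with a capacity $0.3+o(1)$, which gives the other bounds.
\end{proof}

\section{Stationary weights for many flows}
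\label{MF}

\subsection{Scaling assumptions}

We now consider a sequence of systems indexed by $N$. Set $v_i=\E\mathcal T_i^2/\E\mathcal T_i$ and assume that
\begin{itemize}
\item[\textbf{A.3}] $\varrho_i=a_i/N$ with $0<a_1\le\dots\le a_N\le\bar a$, and no set has load exactly $1$;
\item[\textbf{A.4}] $\E\mathcal T_i\ge c_0$ and $\E e^{c_0\mathcal T_i}\le1/c_0$ for some $c_0>0$ independent of $i$ and $N$;
\item[\textbf{A.5}] the empirical distribution of the pairs $(a_i,v_i)$ converges weakly to a measure $\nu(\mathrm dx,\mathrm dv)$ with $\int x\,\mathrm d\nu>1$, whose first marginal has no atom and has support $[0,\bar a]$.
\end{itemize}
By \textbf{A.4}, all $v_i$ lie in a fixed interval $[v_-,v_+]\subset(0,\infty)$. The variance per unit time of the input of a set is
$$
\sigma^2(A)=\sum_{i\in A}\varrho_iv_i.
$$
Define $b\in(0,\bar a)$ by $\int_{x<b}x\,\mathrm d\nu=1$. Define $k$ by $\varrho([k])<1<\varrho([k+1])$ and set $\beta=\varrho_{k+1}$, so that $N\beta\to b$. An underloaded set $S$ has at most $k$ elements. We denote by $h=h(S)\le k+1$ the smallest index outside $S$.

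\begin{lemma}
\label{expand}
For large $N$, \textbf{A.1} and \textbf{A.2} hold. Uniformly over maximal sets $S$, over $i\in S$ and over sets $L$ with $0<\omega(L)\le\bar a/N$,
$$
\theta(S)=\frac{2\delta(S)}{\sigma^2(S)}+O(N^{-2}),\qquad\ell(L)=\frac{2\omega(L)}{\sigma^2(L)}+O(N^{-2}),
$$
and $\kappa'_{S-i}(\theta(S))\le\delta(S)-\varrho_i+O(N^{-2})$.
\end{lemma}

\begin{proof}
Let $|\varrho(A)-1|\le\bar a/N$ and $g(s)=\kappa_A(s)/s$. Then $g(0)=\varrho(A)-1$, the slope $g'(0)=\sigma^2(A)/2$ is bounded away from $0$, and $g''$ is uniformly bounded on $|s|\le c_0/2$ by \textbf{A.4}. Hence $g$ has a root $\gamma=2(1-\varrho(A))/\sigma^2(A)+O(N^{-2})$, at which $\kappa_A'(\gamma)=\gamma g'(\gamma)=1-\varrho(A)+O(N^{-2})$. Finally, $\kappa'_{S-i}(s)\le\kappa'_S(s)-\varrho_i$ for $s\ge0$.
\end{proof}

One flow changes $\sigma^2$ by $O(1/N)$. For maximal $S$, with $\delta=\delta(S)$, we thus have
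\begin{equation}
\ell(S+j)=\frac{2(\varrho_j-\delta)}{\sigma^2(S)}+O(N^{-2}),\qquad r(S)=\frac{2\min(\delta,\varrho_h-\delta)}{\sigma^2(S)}+O(N^{-2}).
\label{rexp}
\end{equation}
Call $S$ \emph{tight} if $r(S)=\theta(S)$, and \emph{loose} otherwise.

Fix $0<\varepsilon<\min(b,\bar a-b)/1000$ and set $\Delta=\varepsilon/N$. For large $N$, assumption \textbf{A.5}, Lemma \ref{expand} and Proposition \ref{free} give the following rules:
\begin{itemize}
\item[\textbf{R.1}] each interval of length $\Delta$ in $[0,\bar a/N]$ contains the loads of more than $\beta/\Delta+2$ flows; in particular, $\varrho_{i+1}-\varrho_i\le\Delta$;
\item[\textbf{R.2}] if $S$ is tight, then $2\delta\le\varrho_h+\Delta/2$, and any $i\in S$ with $\varrho_i\ge\delta+\Delta/2$ can be ejected freely;
\item[\textbf{R.3}] if $S$ is loose, then $2\delta\ge\varrho_h-\Delta/2$, and some $j\notin S$ with $\varrho_j\le\varrho_h+\Delta/2$ can be admitted freely.
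\end{itemize}
A \emph{swap} is an ejection as in \textbf{R.2}, followed by an admission which leaves the set underloaded. Swaps are free. Whenever we choose a flow with load in a given interval, its existence comes from \textbf{R.1}.

\subsection{Critical sets}

Call $S$ \emph{critical} if $0<\delta(S)\le2\Delta$ and $S$ contains all flows with load less than $10\Delta$. Such a set is maximal, and it is tight by \textbf{R.3}. Any of its members with load at least $10\Delta$ can therefore be ejected freely.

Let $\mathcal L$ be the family of sets $L$ with $\omega(L)\ge30\Delta$ which contain all flows with load less than $100\Delta$. Let $n_0$ be the least cardinality of a member of $\mathcal L$.

\begin{lemma}
\label{critical}
Let $S$ and $S'$ be critical sets.

\textbf{a)} If $|S|=|S'|$, then $S\free S'$.

\textbf{b)} If $|S|\ge n_0-1$ and $|S'|\ge n_0-1$, then $F(S')\le F(S)+50\Delta/v_-$.
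\end{lemma}

\begin{proof}
\textbf{a)} Write $S=\{s_1<\dots<s_n\}$ and $S'=\{s'_1<\dots<s'_n\}$. If $u$ is the largest index with $s_u<s'_u$, then $s_u+1\notin S$; replacing $s_u$ by $s_u+1$ is called a promotion. If $u$ is the smallest index with $s_u>s'_u$, then $s_u-1\notin S$; replacing $s_u$ by $s_u-1$ is called a demotion. Either operation changes the load by at most $\Delta$, reduces $\sum_u|s_u-s'_u|$, and preserves any initial segment $[m]$ common to $S$ and $S'$.

When both are available, promote if $\delta(S)>\Delta$ and demote otherwise. When only one is available, perform it; the new load then lies between $\varrho(S)$ and $\varrho(S')$. In all cases the operation is a swap and the new set is critical. Iterating leads to $S'$.

\textbf{b)} We link consecutive cardinalities, in two steps.

\textbf{1)} Let $n_0\le n\le k$. The family $\mathcal L$ has a member of cardinality $n$, which can be reached from the underloaded set $[n]$ by promotions. On the way, we meet some $L\in\mathcal L$ with $|L|=n$ and $\omega=\omega(L)\in[30\Delta,31\Delta]$. Choose distinct flows $g,f,i,i'$ with
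$$
\varrho_g\in(\omega,\omega+\Delta],\qquad\varrho_f\in[90\Delta,91\Delta],\qquad\varrho_i,\varrho_{i'}\in(\omega/2,\omega/2+\Delta].
$$
They all belong to $L$. The sets $L-g$ and $L-i-i'$ are critical, with cardinalities $n-1$ and $n-2$. The set $L-f$ is maximal, with $h(L-f)=f$ and $\delta(L-f)\ge59\Delta$, so it is loose by \textbf{R.2}. The flow given by \textbf{R.3} can only be $f$. Therefore
$$
L-g\free L-f\free L\free L-i-i',
$$
by a swap, an admission and a double ejection. Conversely, from $L-i-i'$ we can freely eject $g$ and then admit $i$ and $i'$, which gives $L-g$. Together with \textbf{a)}, this shows that $F$ is constant on the critical sets with cardinality between $n_0-2$ and $k-1$.

\textbf{2)} Let $S$ be critical with $|S|=k$. We have
$$
\sum_{j\in S\setminus[k]}(\varrho_j-\beta)+\sum_{i\in[k]\setminus S}(\beta-\varrho_i)=\varrho(S)-\varrho([k])<\beta,
$$
and all terms on the left are non-negative. Thus $S$ omits at most $\beta/\Delta$ flows with load at most $\beta-\Delta$, and contains at most $\beta/\Delta$ flows with load at least $\beta+\Delta$. By \textbf{R.1}, we can choose $i,g\in S$ and $j\notin S$ with
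$$
\varrho_i\in[\beta-2\Delta,\beta-\Delta],\quad\varrho_g\in[20\Delta,21\Delta],\quad\varrho_i+\varrho_g+\delta(S)-\varrho_j\in(0,\Delta].
$$
The set $S''=S-i+j-g$ is critical, with cardinality $k-1$. On the path $S\to S-i\to S-i+j\to S''$, the first and last moves are free. Since $0<\omega(S-i+j)\le21\Delta$, the second increases $F$ by at most $50\Delta/v_-$, by Lemma \ref{expand}. Conversely, $S''\free S$, by ejecting $j$ and admitting $i$ and $g$.

Joining two critical sets as in the statement uses step \textbf{2)} at most once.
\end{proof}

\begin{lemma}
\label{entry}
For every set $A$, there is a critical set $S'$ with $|S'|\ge n_0-1$ and $F(S')\le F(A)+50\Delta/v_-$.
\end{lemma}

\begin{proof}
Move freely to a maximal set $S$, and suppose that it has a member $i$ with $\varrho_i>\varrho_h+\Delta$. If $S$ is tight, swap $i$ for $h$. If it is loose, admit the flow $j$ of \textbf{R.3} and eject $i$. In both cases $i$ is freely replaced by a strictly lighter flow, and we then admit flows until the set is maximal. Each round either increases the cardinality, or preserves it and decreases the load. The procedure therefore stops at a maximal set $S$, with $A\free S$, whose members all have load at most $\varrho_h+\Delta$.

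The overloaded set $S+h$ is not contained in $[k]$, so that $\beta-\Delta\le\varrho_h\le\beta$. Adding to $S$ a flow with load at least $\varrho_h+30\Delta$ gives a member of $\mathcal L$, hence $|S|\ge n_0-1$. It remains to reach a critical set with the same cardinality.

$\bullet$ \emph{Tight case.} If $\delta\le2\Delta$, then $S$ is critical. Otherwise, put $\omega=\varrho_h-\delta$ and choose $g$ with $\varrho_g\in(\omega+\Delta,\omega+2\Delta]$. Then $\varrho_g<\varrho_h$, so that $g\in S$. By \textbf{R.2}, $\varrho_g\ge\delta+\Delta/2$ and $\varrho_g\ge\varrho_h/2\ge10\Delta$. Swapping $g$ for $h$ gives a critical set.

$\bullet$ \emph{Loose case.} Admit a flow $j$ with $\varrho_j\in[\varrho_h+10\Delta,\varrho_h+11\Delta]$. By \eqref{rexp}, $F$ increases by at most $\ell(S+j)-r(S)\le50\Delta/v_-$. By \textbf{R.3}, $\omega=\omega(S+j)$ lies in $[10\Delta,\varrho_h/2+12\Delta]$. A flow $g$ with $\varrho_g\in(\omega,\omega+\Delta]$ thus belongs to $S$. Ejecting it is free and gives a critical set.
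\end{proof}

\subsection{The deepest sets prevail}

\begin{theorem}
\label{weights}
Assume \textbf{A.3}--\textbf{A.5} and let $R=\max_Ar(A)$. For each $\eta>0$ and all large $N$,
\begin{align*}
H(A)&\ge R-r(A)-\eta/N\quad\text{for every set }A,\\
H(S)&\le R-r(S)+\eta/N\quad\text{whenever }r(S)\ge\eta/N.
\end{align*}
\end{theorem}

\begin{proof}
Take $\varepsilon$ as above with also $\varepsilon\le v_-\eta/150$, and let $r(S)\ge\eta/N$. By \eqref{rexp}, both $\delta$ and $\omega=\varrho_h-\delta$ are at least $50\Delta$, so that $L=S+h$ belongs to $\mathcal L$. Choose $g$ with $\varrho_g\in(\omega,\omega+\Delta]$. Then $g\in S$, the set $L-g$ is critical with cardinality at least $n_0-1$, and swapping $h$ for $g$ gives $L-g\free S$. Apply Lemma \ref{entry} to a set minimising $F$, and then Lemma \ref{critical}.b. We obtain
\begin{equation}
F(S)\le F_0+100\Delta/v_-\le F_0+\eta/N.
\label{flat}
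\end{equation}
As $\min H=0$, we have $F_0\le R$, and the second inequality follows. The first is trivial if $R<\eta/N$. Otherwise, \eqref{flat} applied to a deepest set gives $R\le F_0+\eta/N$, and we use $H(A)\ge F_0-r(A)$.
\end{proof}

\section{Loss asymptotics}
\label{LA}

\subsection{The variational problem}

For $0\le a\le b$, define
\begin{equation}
V(a)=\min\Big\{\int xvw\,\mathrm d\nu\ :\ 0\le w\le1,\ \ w=1\text{ on }\{x<a\},\ \int xw\,\mathrm d\nu=1\Big\},
\label{V}
\end{equation}
where $w(x,v)$ is the proportion of flows of type $(x,v)$ which are served. Set
$$
\Psi(a)=\frac a{V(a)}\quad(0\le a\le b),\qquad\overline\Psi(a)=\max_{0\le a'\le\min(a,b)}\Psi(a')\quad(a\ge0).
$$

Problem \eqref{V} is a fractional knapsack problem, solved by adding flows in increasing order of burstiness. Indeed, let
$$
G(a,y)=y+\int x\big[(v-y)\ind_{\{x<a\}}-(y-v)^+\ind_{\{x\ge a\}}\big]\mathrm d\nu
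$$
for $0\le a\le\bar a$ and $y\in[v_-,v_+]$. Any admissible $w$ satisfies
$$
\int xvw\,\mathrm d\nu=G(a,y)+\int_{x\ge a}x\big[w(v-y)^++(1-w)(y-v)^+\big]\mathrm d\nu.
$$
Let $y(a)$ be the least $y\in[v_-,v_+]$ such that $\int x\ind_{\{x<a\text{ or }v\le y\}}\mathrm d\nu\ge1$. For $y=y(a)$, some admissible $w$ makes the last integral in the display vanish. Hence
$$
V(a)=G(a,y(a))=\max_yG(a,y).
$$
As $G$ is continuous, so are $V$ and $\Psi$.

The same identity holds for the empirical distribution, whose function $G$ converges uniformly, by \textbf{A.5} and the absence of atoms. Uniformly in $y$ and in maximal $S$, we therefore have
\begin{equation}
\sigma^2(S)=G(a_h,y)+D(S,y)+o(1)
\label{dual}
\end{equation}
as $N\to\infty$, where
$$
D(S,y)=\sum_{i>h,\ i\in S}\varrho_i(v_i-y)^++\sum_{i>h,\ i\notin S}\varrho_i(y-v_i)^+.
$$

\begin{lemma}
\label{deepest}
Let $R_j=\max_{A\not\ni j}r(A)$. Then $NR_j-\overline\Psi(a_j)\to0$ uniformly in $j$, and $NR\to\overline\Psi(b)$.
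\end{lemma}

\begin{proof}
Since $a_h\le N\beta\to b$, relations \eqref{rexp} and \eqref{dual} give, for every maximal $S$,
\begin{equation}
Nr(S)\le\frac{a_h}{\sigma^2(S)}+o(1)\le\Psi(\min(a_h,b))+o(1).
\label{upper}
\end{equation}
If $j\notin S$, then $h\le j$. This proves the upper bound on $R_j$.

For the lower bound, fix $\eta>0$ and $0<\varepsilon<\min(\eta,\bar a-b)/4$, and take any $h\le j$ with $a_h\in[\eta,b-\eta]$. Fix an integer $t\ge4\bar a/(\bar a-b)$. Set aside $t$ disjoint lists of flows, not containing $j$, in each of which the rates increase from a value in $[b,b+\varepsilon]$ to a value above $\bar a-\varepsilon$, by increments at most $\varepsilon$. By \textbf{A.5}, this can be done with a number of flows bounded in $N$.

Start from $[h]$ together with the first flow of each list, an underloaded set for large $N$. Add the other flows, except $j$ and those set aside, in increasing order of $v_i$. Stop just before the first one which would overload the set, and let $y$ be its burstiness. The load now exceeds $1-\bar a/N$. Replacing listed flows by their successors, one at a time, can raise it by at least $2\bar a/N$ in increments at most $\varepsilon/N$. We thus reach a set $L$ with
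$$
\varrho_h/2\le\omega(L)\le\varrho_h/2+\varepsilon/N.
$$
The set $S=L-h$ is maximal and omits $j$, with $h(S)=h$ and $D(S,y)=O(1/N)$. By \eqref{dual}, $\sigma^2(S)\le V(a_h)+o(1)$, so that \eqref{rexp} gives
$$
NR_j\ge(a_h-2\varepsilon)/V(a_h)-o(1)
$$
uniformly in $h$ and $j$. The rates become dense in $[0,b]$, and $\Psi$ is continuous with $\Psi(0)=0$. Letting $\varepsilon$ and $\eta$ tend to $0$ proves the lower bound. Finally, $R=\max_jR_j$.
\end{proof}

\subsection{Which flows are served}

Let $I_j^-$ and $I_j^+$ be the lower and upper limits of $-B^{-1}\log p_j$ as $B\to\infty$. We can now state the main result.

\begin{theorem}
\label{main}
Assume \textbf{A.3}--\textbf{A.5}.

\textbf{a)} For every $a_0>0$,
$$
\lim_{N\to\infty}\ \max_{j:\,a_j\ge a_0}\Big|NI_j^\pm-\big(\overline\Psi(b)-\overline\Psi(a_j)\big)\Big|=0.
$$
The bound $NI_j^-\ge\overline\Psi(b)-\overline\Psi(a_j)-o(1)$ holds uniformly over all flows.

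\textbf{b)} Suppose that $\Psi$ has a unique maximiser $a^*$ in $[0,b]$, and let $v^*=y(a^*)$. For $\varepsilon>0$, set
$$
J=\{j:\ a_j<a^*\text{ or }v_j<v^*-\varepsilon\},\qquad J'=\{j:\ a_j>a^*\text{ and }v_j>v^*+\varepsilon\}.
$$
Then the lost traffic of $J$ and the throughput of $J'$ both vanish:
$$
\lim_{N\to\infty}\limsup_{B\to\infty}\Big(\sum_{j\in J}\varrho_jp_j+\sum_{j\in J'}\varrho_j(1-p_j)\Big)=0.
$$

\textbf{c)} If moreover $a^*<b$, strict priority by rate fails:
$$
\liminf_{N\to\infty}\liminf_{B\to\infty}\sum_{j:\,a_j<b}\varrho_jp_j\ge\frac{V(b)-V(a^*)}{v_+}>0.
$$
\end{theorem}

\begin{proof}
\textbf{a)} By \eqref{lossH} and Theorem \ref{weights}, for large $N$ we have $I_j^-\ge R-R_j-\eta/N$ for all $j$, and $I_j^+\le R-R_j+\eta/N$ whenever $R_j\ge\eta/N$. By Lemma \ref{deepest}, the latter condition eventually holds for all $a_j\ge a_0$ if $\eta<\overline\Psi(a_0)$. Apply the same lemma to $R-R_j$ and let $\eta\to0$.

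\textbf{b)} For small $\eta>0$, let $\mathcal S$ be the family of sets with $Nr(S)\ge\overline\Psi(b)-3\eta$; they are maximal. Fix a large $N$ and let $B\to\infty$. By Theorem \ref{weights} and Lemma \ref{deepest}, the weight $\pi(A)$ of each $A\notin\mathcal S$ is exponentially small. By Lemma \ref{steps}.a, the steps from such sets contribute nothing in the limit to the rates of service and loss.

Consider a step from $S\in\mathcal S$, with duration $\tau$. Flow $i$ brings mean work $\varrho_i\E\tau$. If the step ends at $e_S$, no queue of $S$ has become full, and all the work brought by $S$ has been served. The mean work brought on the complementary event tends to $0$, by the Cauchy--Schwarz inequality, Wald's identities and Lemmas \ref{steps}.a and \ref{exit}. Each $i\in S$ thus receives mean service $\varrho_i\E\tau+o(1)$, and the other flows together receive at most $\delta(S)\E\tau+o(1)$. By the renewal-reward theorem, for any set $K$ of flows,
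\begin{equation}
\min_{S\in\mathcal S}\varrho(K\cap S)-o(1)\le\sum_{j\in K}\varrho_j(1-p_j)\le\max_{S\in\mathcal S}\varrho(K\cap S)+\frac{\bar a}N+o(1)
\label{thr}
\end{equation}
as $B\to\infty$.

Now let $N\to\infty$ and then $\eta\to0$. By \eqref{upper} and the uniqueness of $a^*$, uniformly in $S\in\mathcal S$,
$$
a_h\to a^*,\qquad\sigma^2(S)\to V(a^*)=G(a^*,v^*).
$$
Hence $D(S,v^*)\to0$ by \eqref{dual}. The flows with rates between $a_h$ and $a^*$ have vanishing total load, so that $\varrho(J\setminus S)$ and $\varrho(J'\cap S)$ are both at most $D(S,v^*)/\varepsilon+o(1)$. Apply \eqref{thr} to $J$ and to $J'$.

\textbf{c)} Let $K=\{j:a_j<b\}$, so that $\sigma^2(K)\to V(b)$. We have $v_+\varrho(K\setminus S)\ge\sigma^2(K)-\sigma^2(S)$, and the first inequality follows from \eqref{thr}. Finally, $\Psi(a^*)>\Psi(b)$ and $a^*<b$ imply $V(a^*)<V(b)$.
\end{proof}

\subsection{An example}

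Let the rates be uniform on $[0,\bar a]$. Independently of its rate, let a flow be smooth, with burstiness $v_s$, with probability $q$, and let it have a larger burstiness $v_b$ otherwise. Assume $q\bar a\ge2$, so that the smooth flows alone can fill the link, and put $\bar v=qv_s+(1-q)v_b$. Then $b=\sqrt{2\bar a}$ and
$$
V(a)=v_s+(\bar v-v_s)\frac{a^2}{b^2},\qquad a^*=b\,\min\Big(1,\sqrt{\frac{v_s}{\bar v-v_s}}\Big).
$$
In the limit, SQF is therefore a strict priority by rate exactly when $\bar v\le2v_s$. The threshold $a^*$ tends to $0$ as $\bar v/v_s$ grows.

Take for instance $\bar a=8$, $q=1/2$, and exponential jobs with means $1$ and $9$. Then $b=4$ and $a^*=2$. A flow with rate $a\in(0,2)$ has
$$
NI_j^\pm\to\frac{(2-a)^2}{2(4+a^2)},
$$
whichever its type. The bursty flows with rates between $2$ and $4$ have vanishing total throughput, while at least $3/8$ of the capacity goes to smooth flows with rates above $4$.

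\section{Conclusion}

For many light-tailed Poisson flows with large individual buffers, under \textbf{A.3}--\textbf{A.5}, the behaviour of SQF in overload is governed by the single function $a/V(a)$. A served set is long-lived when every excluded flow is too large to slip in and the admitted traffic fluctuates too little to push a flow out. The first effect favours slow flows, the second favours smooth flows, and \eqref{intro} gives their balance.

The result has definite limits. The buffer size tends to infinity before the number of flows, and Lemma \ref{exit} shows that a poor initial selection can persist for a time exponential in $B$. The proof needs flows of arbitrarily small rescaled rate, and Section \ref{FF} shows that systems with few flows can behave differently. Finally, implementations of SQF use a shared buffer with losses taken from the longest queue (see [\textbf{Gui13a}]). The corner chain is not available for that variant, which is not treated here.

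\section{Appendix}

\subsection{Proof of Lemma \ref{exit}}
\label{AppExit}

Start from $e_S$, let $j$ be the selected queue, and write $\theta=\theta(S)$, $\ell=\ell(S+j)$ and $Y=Y_{S+j}$. Define a pair $(W,Z)$, starting from $(0,0)$ and not depending on $B$, as follows. The process $W$ is the workload of an infinite buffer fed by the flows of $S$ and served at unit rate. The process $Z$ increases at unit rate when $W=0$, and is replaced by $(Z-\mathcal T)^+$ when flow $j$ brings a job of size $\mathcal T$. Let $\tau'$ be the time of the first return to $(0,0)$.

Up to time $\tau'$, and as long as $W+Z<B$, queue $\sharp j$ is non-empty and longer than all queues of $S$, so that $W=\sum_{i\in S}U_i$ and $Z=B-U_j$. Let $\Omega$ be the event that $W+Z\ge B$ at some time before $\tau'$. Outside $\Omega$, the step ends at time $\tau'$ at $e_S$.

If $Z$ returns to $0$, it stays there until $\tau'$. At any time $t\in(0,\tau')$ with $W(t)=0$, it has therefore not yet been truncated, and
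\begin{equation}
Z(t)=-Y(t)>0.
\label{ZY}
\end{equation}
The martingale $e^{-\ell Y}$ gives $\P(\inf Y\le-z)\le e^{-\ell z}$. As $Y$ has positive drift, the mean time it spends in an interval of length $1$, once it has entered it, is bounded. By \eqref{ZY}, the mean number of busy periods of $W$ which start before $\tau'$ with $Z\in[z,z+1)$ is thus at most $Ce^{-\ell z}$.

During a busy period, $Z$ does not increase. By the martingale $e^{\theta Y_S}$, the conditional probability that $W$ reaches level $x$ in that period is at most $Ce^{-\theta x}$. Summing over integers $z$, and allowing for $Z$ to reach $B$ while $W=0$, we obtain
$$
\P(\Omega)\le e^{-\ell B}+C\sum_{0\le z\le B}e^{-\ell z-\theta(B-z)}.
$$
Both bounds on $1-P(S,S)$ follow.

The cycles of $W$, each made of an idle and a busy period, are i.i.d.\ with finite mean. Sampled at their ends, $Y$ is a random walk with positive drift. By \eqref{ZY}, $\tau'$ occurs no later than the first end of a cycle at which $Y\ge0$, so that $\E\tau'<\infty$. By Lemma \ref{steps}.a, the mean duration of the step is at most $\E\tau'+CB\,\P(\Omega)$, which is bounded. \qed

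\subsection{Proof of Lemma \ref{moves}}
\label{AppMoves}

\textbf{a)} Let $L=A+j$. Queue $\sharp j$ is selected with probability at least $1/N$. Suppose that $Y_L$ then stays negative until it hits $-B$. The total workload $B+Y_L$ of $L$ stays below $B$ until it vanishes, so that the step ends at $e_L$.

If $L$ is underloaded, this event contains $\{Y_L(t)<0\text{ for all }t>0\}$ up to a null set, and the latter has positive probability. If $L$ is overloaded, the same holds under the measure with density $e^{-\ell(L)Y_L(t)}$, for which $Y_L$ has negative drift. At the hitting time of $-B$, that density equals $e^{\ell(L)B}$. The bound follows.

\textbf{b)} We begin with a preparation phase. Choose $\varepsilon>0$ such that every $\mathcal T_l$ lies in $(2\varepsilon,1/\varepsilon)$ with positive probability. Fix $i\in L$ and integers $n\ge1$, $n'\ge0$, with $n'=0$ unless a second flow $i'$ is involved. With a positive probability not depending on $B$, the arrivals in $(0,\varepsilon]$ all have sizes in that range and are, in this order, $n$ jobs of flow $i$, $n'$ jobs of flow $i'$, and one job for the queue selected at $e_L$, if there is one. For large $B$, the step has not ended by time $\varepsilon$. At that time, all queues outside $L$ are full,
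$$
U_i\in[n\varepsilon,n/\varepsilon],\qquad U_{i'}\in[n'\varepsilon,n'/\varepsilon],
$$
and the other queues of $L$ are empty. Take this instant as the new time origin.

$\bullet$ \emph{A proper subset.} For large $n$, we have $n\varepsilon+Y_L(t)>0$ for all $t$ with probability at least $1/2$. The step then cannot end before some queue of $L$ is full, so that it ends at a proper subset of $L$.

$\bullet$ \emph{One ejection.} Let $A=L-i$ be underloaded, and let $W$ be the workload of an initially empty infinite buffer fed by $A$. Set
$$
u(t)=U_i(0)+Y_{A+i}(t)-W(t).
$$
While positive, this is the workload which flow $i$ would have with the lowest priority and no buffer limit. Almost surely, $W(t)/t\to0$ and $Y_{A+i}(t)/t\to\omega(A+i)>0$. For large $n$, we thus have $u(t)>W(t)$ for all $t$ with probability at least $3/4$. On this event, SQF gives flow $i$ the lowest priority within $A+i$ until the time $T$ at which $u$ first reaches $B$. Queue $\sharp i$ is then full.

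Let $T'$ be the first time $t\ge T$ with $W(t)=0$. By the law of large numbers, almost surely as $B\to\infty$, and uniformly over the bounded range of $U_i(0)$,
\begin{equation}
\frac{T'}B\to\frac1{\omega(A+i)},\qquad\frac1B\sup_{t\le T'}W(t)\to0,\qquad\frac{Y_{A+i}(T')}B\to1.
\label{LLN}
\end{equation}
With probability at least $3/4-o(1)$, no queue of $A$ becomes full and the step ends at time $T'$ at $e_A$.

$\bullet$ \emph{Two ejections.} Let $A=L-i-i'$. The assumption on the loads implies that $A$ is underloaded and that $0<\omega(A+i)<\varrho_{i'}$. Choose $n$ as in the previous case. Then choose $n'$ so large that, with probability at least $3/4$,
$$
n'\varepsilon+X_{i'}(t)>n/\varepsilon+Y_{A+i}(t)\quad\text{for all }t.
$$
The right-hand side is at least $u(t)$. When both events occur, queue $\sharp i'$ is longer than queue $\sharp i$ before $T$, receives no service, and is full at time $T$. The flows of $A+i$ evolve as before, and the step ends at $e_A$ with probability at least $1/2-o(1)$.

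\textbf{c)} Perform the preparation phase with $L=S$ and $n'=0$. Then pass to the measure with density $e^{\theta(S)Y_S(t)}$. Under this measure, $S$ is overloaded because $\kappa_S'(\theta(S))>0$, and $S-i$ is underloaded by \eqref{pole}. Fix $\eta>0$. By the case of one ejection and \eqref{LLN}, with new probability at least $1/2$, the step ends at $e_{S-i}$ at the stopping time $T'$, and $Y_S(T')\le(1+\eta)B$. Returning to the original measure gives
$$
P(S,S-i)\ge ce^{-(1+\eta)\theta(S)B}
$$
for large $B$. As $\eta$ is arbitrary, the proof is complete. \qed

\section{References}

\textbf{[Asm03]} S. Asmussen, \textit{Applied Probability and Queues}, 2nd edition, Springer, 2003

\textbf{[Ata19]} R. Atar, A. Cohen, \textit{Serve the shortest queue and Walsh Brownian motion}, Annals of Applied Probability 29, 2019; arXiv:1802.02748

\textbf{[Bon11]} T. Bonald, L. Muscariello, N. Ostallo, \textit{Self-prioritization of audio and video traffic}, IEEE International Conference on Communications, Kyoto, 2011

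\textbf{[Bou92]} J.-P. Bouchaud, \textit{Weak ergodicity breaking and aging in disordered systems}, Journal de Physique I 2, 1992

\textbf{[Car09]} G. Carofiglio, L. Muscariello, \textit{On the impact of TCP and per-flow scheduling on Internet performance (extended version)}, arXiv:0908.2721, 2009

\textbf{[Fre98]} M. I. Freidlin, A. D. Wentzell, \textit{Random Perturbations of Dynamical Systems}, 2nd edition, Springer, 1998

\textbf{[Gui13a]} F. Guillemin, A. Simonian, \textit{Stationary analysis of the Shortest Queue First service policy}, arXiv:1305.3490, 2013

\textbf{[Gui13b]} F. Guillemin, A. Simonian, \textit{Stationary analysis of the ``Shortest Queue First'' service policy: the asymmetric case}, arXiv:1305.3496, 2013

\end{document}
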